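# Limits of Anchored Regression for Max-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchored regression (AR) estimates the parameters $\beta_1,\dots,\beta_k\in\mathbb R^p$ of a max-linear model by a linear program whose objective is built from an initial estimate. Kim, Bahmani, and Lee proved that about $k^4p$ Gaussian observations suffice for balanced models. Their simulations with orthogonal parameters suggested an exponent between 1 and 2, and they asked for an analysis of the iterated estimator. We show that the exponent varies continuously with the initial error. For orthonormal parameters and orthogonal initial errors of length $\varepsilon$, exact recovery has a sharp threshold at
$$n_\star=\frac{\varepsilon}{\mathrm e\,\Gamma(1+\varepsilon^2)}\;p\,k^{1+\varepsilon^2}\,(4\pi\log k)^{(1-\varepsilon^2)/2}$$
as $k\to\infty$ with $p\gg k\log k$. No objective computed from the covariates and the initial estimate lowers this threshold by more than a factor of two. No fixed number of iterations lowers the exponent: at smaller exponents, iterative AR returns almost all of its initial vectors, rescaled and nearly unchanged in direction.

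**Index Terms:** max-linear model, anchored regression, sample complexity, phase transition, lower bounds.

## I. Introduction

We study the recovery of $\beta_\star=[\beta_{\star,1};\dots;\beta_{\star,k}]$ from the noise-free observations
$$y_i=\max_{j\in[k]}\langle\beta_{\star,j},x_i\rangle,\qquad i\in[n],$$
where $x_1,\dots,x_n$ are independent $\mathrm{Normal}(0,I_p)$ vectors. Let $\mathcal C_j$ be the closed cone on which the $j$th component attains the maximum.

### A. Convex estimator

Without noise, the estimator of Kim, Bahmani, and Lee [1] separates into $k$ linear programs over one polyhedron:
$$\hat\beta_j\in\operatorname*{argmax}_{b\in\mathcal P}\ \langle\theta_j,b\rangle,\qquad \mathcal P=\{b:\langle x_i,b\rangle\le y_i\ \ \forall i\in[n]\}.\tag{1}$$
The *anchor vectors* $\theta_j$ come from an initial estimate $\tilde\beta$. Each sample is assigned to an index $j$ maximizing $\langle\tilde\beta_j,x_i\rangle$, with ties broken arbitrarily. If $I_j$ is the set of samples assigned to $j$, then, up to a positive factor,
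$$\theta_j=\sum_{i\in I_j}x_i.\tag{2}$$
We say that AR *succeeds* if $\beta_{\star,j}$ is the unique solution of (1) for every $j$. *Iterative anchored regression* (IAR) [1, Algorithm 1] repeats (2) and (1) on the same data, using each output as the next initial estimate.

### B. Background and motivation

Anchored regression originated in phase retrieval [2], [3] and was extended to general convex equations in [4]. For equally likely cones, [1, Theorem 1] guarantees success from $\tilde O(k^4p)$ observations, provided the relative error
$$\max_{j\ne l}\frac{\|(\tilde\beta_j-\tilde\beta_l)-(\beta_{\star,j}-\beta_{\star,l})\|}{\|\beta_{\star,j}-\beta_{\star,l}\|}\tag{3}$$
is at most about $k^{-5}$. The analyses of alternating minimization [5], of gradient methods [6], and of differences of max-affine functions [7] also give sufficient conditions within neighborhoods that shrink polynomially in $k$. To our knowledge, the only available lower bound for (1) is the parameter count $kp$, and no analysis of IAR for this model has been published.

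The closest precise result concerns phase retrieval. Dhifallah, Thrampoulidis, and Lu [8] found the threshold of PhaseMax by Gaussian comparison, and proved that its iterated version, PhaseLamp, does strictly better. Their problem has a single parameter vector, so the dependence on $k$ does not arise.

We borrow from [8], and from the work of Candès and Sur on linear separability [9], the device of conditioning on the signal coordinates and treating the remaining ones as a Gaussian matrix. Montanari, Zhong, and Zhou [10] analyzed linear programs over Gaussian polytopes at large $n/p$, and our Lemma 6(b) is an analogue of their construction. Hayakawa, Lyons, and Oberhauser [11] showed that a fixed point of halfspace depth $a$ enters a random convex hull after between $1/(2a)$ and $(3p+1)/a$ samples. Their upper bound suggests the order of our upper bound, but their lower bound is smaller by a factor of $p$. Levien and GrandPre [12] describe a related stall of gradient flow in a max-pooling model.

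### C. Contributions

We work with orthogonal parameters, the geometry used in the phase-transition experiments of [1]. Theorem 1 determines the sample complexity of AR, including its leading constant. Theorem 2 extends the lower bound to every anchor that does not use the responses. Theorem 3 treats IAR, whose anchors do use them. The last result requires estimates that hold uniformly over the iterates, because IAR reuses its data.

## II. Sample Complexity of the Convex Estimator

Let $e_1,\dots,e_p$ be the standard basis, and consider
$$\beta_{\star,j}=e_j,\qquad \tilde\beta_j=e_j+\varepsilon e_{k+j},\qquad j\in[k].\tag{4}$$
The initial errors are orthogonal to each other and to the parameters. This is the limiting geometry of independent isotropic errors in high dimension. The relative error (3) equals $\varepsilon$. All limits are taken along sequences satisfying
$$k\to\infty,\qquad \frac{p}{k\log k}\to\infty,\qquad \varepsilon=O(1),\qquad \varepsilon\sqrt{\log k}\to\infty.\tag{5}$$
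"With high probability" means with probability tending to one.

**Theorem 1.** *Assume (4) and (5), fix $\gamma\in(0,1)$, and let*
$$n_\star=\frac{\varepsilon}{\mathrm e\,\Gamma(1+\varepsilon^2)}\;p\,k^{1+\varepsilon^2}\,(4\pi\log k)^{(1-\varepsilon^2)/2}.$$
*With high probability, AR with the anchors (2) succeeds if $n\ge(1+\gamma)n_\star$ and fails if $n\le(1-\gamma)n_\star$.*

This limits any improvement of [1, Theorem 1]. Dividing $\tilde\beta$ by $1+\varepsilon^2$ leaves the anchors unchanged and reduces (3) to $\varepsilon/\sqrt{1+\varepsilon^2}$. Hence a guarantee covering all initial estimates of relative error at most a fixed $R\in(0,1)$ requires
$$n\ge p\,k^{1/(1-R^2)-o(1)},$$
even if it is restricted to orthonormal parameters. In particular, the bound $\tilde O(k^4p)$ cannot extend beyond $R=\sqrt3/2$. Moreover, $n_\star/(kp)\to\infty$ throughout (5), as (7) below shows. A guarantee with $O(kp)$ observations therefore requires $R=O(1/\sqrt{\log k})$.

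### A. Comparison with exhaustive search

The factor $k^{\varepsilon^2}$ is a cost of the estimator. With $(1+\gamma)kp$ observations, every cone contains at least $p+1$ samples with high probability. Almost surely, $p+1$ samples are fitted exactly by one linear function only if they lie in one cone. Indeed, for nonconstant labels $j_i$, the determinant with rows $(x_i^{\mathsf T},\langle x_i,\beta_{\star,j_i}\rangle)$ is a nonzero polynomial. A search over subsets thus recovers $\beta_\star$, up to ordering, from $(1+\gamma)kp$ observations.

### B. Other anchor vectors

One could replace (2) by $\tilde\beta_j$ itself, by a weighted sum, or by a sum over confidently assigned samples. The next theorem covers all such choices.

The vector $a_j=e_{k+j}-\varepsilon e_j$ is orthogonal to every $\tilde\beta_l$. For $\sigma\in\{\pm1\}^k$, let $R_\sigma$ be the orthogonal map that sends each $a_j$ to $\sigma_ja_j$ and fixes the orthogonal complement of these vectors. Put $\beta^\sigma_j=R_\sigma e_j$. Since $R_\sigma$ fixes $\tilde\beta$, each pair $(\beta^\sigma,\tilde\beta)$ is an isometric copy of (4).

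**Theorem 2.** *Assume (5), fix $\gamma\in(0,1)$, and let $n\le(1-\gamma)n_\star/2$. Let the anchors be any functions, possibly randomized, of $\tilde\beta$, the covariates, and the family $\{\beta^\sigma\}$. If $\beta_\star$ is drawn uniformly and independently from this family, then (1) succeeds with probability $O(2^{-k/2}+p^{-1/2})$.*

### C. Iterative anchored regression

Let $\beta^{(m)}$ be the output of the $m$th iteration of IAR, and put $u_j=\tilde\beta_j/\|\tilde\beta_j\|$.

**Theorem 3.** *Assume (4) and (5) with $\varepsilon$ fixed. Let $n=pk^{t+o(1)}$ for a fixed $t\in(1,1+\varepsilon^2)$. Fix $T\ge1$, $\delta>0$, and $\nu>\max(0,2-t)$. With high probability, for every $1\le m\le T$,*
$$\big\|\beta^{(m)}_j-t^{-1/2}u_j\big\|\le\delta$$
*for all but at most $k^\nu$ indices $j$. This holds for every way of breaking ties and choosing among maximizers.*

Since $\nu$ can be taken below 1, the transition is all-or-nothing. For $t>1+\varepsilon^2$, one iteration recovers every component exactly. For $1<t<1+\varepsilon^2$, almost every estimate remains at its initial angle $\arctan\varepsilon$ from the truth, up to $o(1)$, after any fixed number of iterations.

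## III. Proofs of Theorems 1 and 2

The feasible directions of $\mathcal P$ at $\beta_{\star,j}$ form the cone
$$\mathcal D_j=\{z:\langle z,x_i\rangle\le0\text{ whenever }x_i\in\mathcal C_j\}.$$
Therefore
$$\text{AR succeeds}\iff\langle\theta_j,z\rangle<0\ \text{ for all } j\text{ and all }z\in\mathcal D_j\setminus\{0\}.\tag{6}$$
The direction $a_j$ is nearly orthogonal to the anchor (2) and violates few of the constraints defining $\mathcal D_j$. For the lower bounds, we repair these violations using the last $p-2k$ coordinates. For the upper bound, we show that no other direction does asymptotically better.

### A. Notation and lemmas

Write $x(l)$ for the $l$th coordinate of $x$. Let $\mu$ be the standard Gaussian measure, and let $\varphi$ and $\bar\Phi$ be the normal density and tail. Define $\tau$ by $\bar\Phi(\tau)=1/k$, and put
$$s=\varepsilon\tau,\qquad\kappa=\frac1{\tau s^5},\qquad\alpha=\frac{\mathrm e\,\Gamma(1+\varepsilon^2)\,\bar\Phi(s)}{k}.$$
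Mills' ratio gives $\tau^2\sim2\log k$ and $\mathrm e^{-\tau^2/2}\sim\sqrt{2\pi}\,\tau/k$. Consequently $s\to\infty$ and
$$n_\star\sim p/\alpha,\qquad k\alpha=O(\mathrm e^{-s^2/2}).\tag{7}$$
The letters $c,C$ denote positive constants that may change from line to line.

Split vectors as $z=(a,v)\in\mathbb R^{2k}\times\mathbb R^{d}$, where $d=p-2k\sim p$. Split the matrix with rows $x_i^{\mathsf T}$ accordingly as $[A\ G]$. The responses and all cone memberships depend only on $A$. Let $\xi\in\mathbb R^n$ and $h\in\mathbb R^d$ be further independent standard Gaussian vectors. For fixed $\gamma>0$, we have $|\|h\|^2-p|<\gamma p$ with probability at least $1-2\mathrm e^{-cp}$.

We use two standard facts.

**(F1)** [13, Theorem 5.1, with Sauer's lemma]. Let $N(E)$ count how many of $n>m$ independent Gaussian points in $\mathbb R^m$ fall in $E$. Let $\mathcal A$ be a fixed finite family of Borel sets, and put $V=m\log(2n/m)+\log|\mathcal A|$. With probability at least $1-\mathrm e^{-m}$,
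$$|N(E)-n\mu(E)|\le C\big(\sqrt{n\mu(E)V}+V\big)$$
for every $E$ that is a member of $\mathcal A$ or the intersection of a member with a halfspace.

**(F2)** [14, Section 5]. Marginals of log-concave densities are log-concave. A real variable $Z$ with a log-concave density has a log-concave survival function, satisfies $\mathbb P(Z\ge\mathbb EZ)\ge1/\mathrm e$, and has density at most $(\operatorname{Var}Z)^{-1/2}$.

The following five lemmas are proved in the Appendix.

**Lemma 1.** *Condition on $A$, and let $\mathcal K\subset\mathbb R^n$ be a closed convex cone.*

*(a) For $Y\in\mathbb R^n$ and $\rho>0$, the probability that no $v$ with $\|v\|\le\rho$ satisfies $Y+Gv\in\mathcal K$ is at most $2\,\mathbb P\{\operatorname{dist}(Y+\rho\xi,\mathcal K)>\rho\|h\|\}$.*

*(b) For compact $\mathcal Z\subset\mathbb R^p$,*
$$\mathbb P\{\exists(a,v)\in\mathcal Z:Aa+Gv\in\mathcal K\}\le2\,\mathbb P\{\exists(a,v)\in\mathcal Z:\operatorname{dist}(Aa+\|v\|\xi,\mathcal K)\le\|v\|\|h\|\}.$$

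Let $M$ be the maximum of $k$ independent standard normal variables, and let $\mathcal E=\{|M-\tau|\le1\}$. Define $\Psi_q(\ell)=\int_0^\infty y^q\varphi(y+\ell)\,dy$, so that $\Psi_0=\bar\Phi$.

**Lemma 2.** *We have $\mathbb P(\mathcal E)\to1$, and $\mathbb P(M<\tau-1)$ decays faster than every power of $k$. If $q\in\{0,2,4\}$, $b=O(1)$, and $b\tau\to\infty$, then*
$$\mathbb E\Psi_q(bM)\sim\mathbb E[\Psi_q(bM)\mathbf 1_{\mathcal E}]\sim q!\,\Gamma(1+b^2)\,(b\tau)^{-q}\,\bar\Phi(b\tau).$$

**Lemma 3.** *If $n\ge n_\star/4$, then with high probability every anchor $\theta_j$ in (2) has a positive multiple within distance $\kappa$ of $\tilde\beta_j$.*

**Lemma 4.** *Let $n\le n_\star$, $\rho=\sqrt2/s$, $\varepsilon'=\varepsilon+O(\kappa)$, and*
$$D=\sum_{i:\,x_i\in\mathcal C_j}\big(x_i(k+j)-\varepsilon'x_i(j)+\rho\xi_i\big)_+^2.$$
*For fixed $\gamma>0$, we have $D\le(n/n_\star+\gamma/4)\rho^2p$ with probability $1-O(1/p)$.*

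**Lemma 5.** *Let $\mathcal Z=\{z:\|z\|=1,\ \langle z,\tilde\beta_1\rangle\ge-\kappa\}$ and $x\sim\mu$. Uniformly over $z=(a,v)\in\mathcal Z$,*
$$\mathbb P\{x\in\mathcal C_1,\langle z,x\rangle>0\}\ge c\alpha,\qquad \mathbb E\big[\mathbf 1_{\mathcal C_1}(x)\langle z,x\rangle_+^2\big]\ge(1-o(1))\,\alpha\|v\|^2.$$

### B. Proof of Theorem 2

The cones of $\beta^\sigma$ are $\mathcal C_j^\sigma=R_\sigma\mathcal C_j$. Fix $\sigma\ne\sigma'$, say with $\sigma_j=1$ and $\sigma'_j=-1$. Apply Lemma 1(a) with $Y_i=\langle a_j,x_i\rangle$, $\rho=\sqrt2/s$, and
$$\mathcal K=\{w:\ w_i\le0\text{ if }x_i\in\mathcal C_j^\sigma,\quad w_i\ge0\text{ if }x_i\in\mathcal C_j^{\sigma'}\}.$$
Here
$$\operatorname{dist}^2(Y+\rho\xi,\mathcal K)=\sum_{x_i\in\mathcal C_j^\sigma}(Y_i+\rho\xi_i)_+^2+\sum_{x_i\in\mathcal C_j^{\sigma'}}(-Y_i-\rho\xi_i)_+^2.$$
The substitutions $x_i\mapsto R_\sigma x_i$ and $x_i\mapsto R_{\sigma'}x_i$ show that each sum is distributed as $D$ in Lemma 4, with $\varepsilon'=\varepsilon$. With probability $1-O(1/p)$, their total is at most $(1-\gamma/2)\rho^2p<\rho^2\|h\|^2$.

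Hence, with probability $1-O(1/p)$, there is a nonzero $z=(a_j,v)$ such that $z$ is a feasible direction at $\beta^\sigma_j$ under the truth $\beta^\sigma$, and $-z$ is a feasible direction at $\beta^{\sigma'}_j$ under the truth $\beta^{\sigma'}$. The anchor is the same under both truths. By (6), it cannot succeed for both.

Given the covariates and anchors, let $Q$ be the fraction of sign vectors for which (1) succeeds. Drawing $\sigma$ and $\sigma'$ independently gives
$$(\mathbb EQ)^2\le\mathbb EQ^2\le2^{-k}+O(1/p).\qquad\blacksquare$$

### C. Proof of Theorem 1: failure

The anchors (2) have the same success probability for every $\beta^\sigma$, because $R_\sigma$ fixes $\tilde\beta$ and preserves $\mu$. Theorem 2 therefore covers $n\le n_\star/4$.

Let $n_\star/4<n\le(1-\gamma)n_\star$. Put $\varepsilon'=\varepsilon-(2+\varepsilon)\kappa$, $a=e_{k+1}-\varepsilon'e_1$, and
$$\mathcal K=\{w:w_i\le0\text{ if }x_i\in\mathcal C_1\}.\tag{8}$$
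By Lemmas 1(a) and 4, with high probability there is $z=(a,v)\in\mathcal D_1$ with $\|v\|\le\sqrt2/s$. This vector satisfies
$$\langle z,\tilde\beta_1\rangle=(2+\varepsilon)\kappa>\kappa\|z\|.$$
Lemma 3 then gives $\langle\theta_1,z\rangle>0$, so AR fails. $\blacksquare$

### D. Proof of Theorem 1: success

On the event of Lemma 3, every unit $z$ with $\langle\theta_1,z\rangle\ge0$ belongs to the set $\mathcal Z$ of Lemma 5. By (6) and symmetry in $j$, it suffices to prove
$$\mathbb P(\mathcal D_1\cap\mathcal Z\ne\emptyset)=o(1/k).$$
Since $\mathcal D_1$ shrinks as samples are added, we may take $n=\lceil(1+\gamma)n_\star\rceil$.

For $z=(a,v)\in\mathcal Z$, put $Z_i=(Aa)_i+\|v\|\xi_i$. By Lemma 1(b) with the cone (8), it is enough to show that, with probability $1-o(1/k)$,
$$\sum_{x_i\in\mathcal C_1}(Z_i)_+^2>\|v\|^2\|h\|^2\qquad\text{for all }z\in\mathcal Z.\tag{9}$$

Let $S(y)=\mathbb P\{x_i\in\mathcal C_1,Z_i>y\}$, which equals $\mathbb P\{x\in\mathcal C_1,\langle z,x\rangle>y\}$. This function is continuous and log-concave. Fix a large constant $K$, and choose $y_0>0$ with $S(y_0)=\mathrm e^{-K}S(0)$. Then $S(y)\ge S(0)\mathrm e^{-Ky/y_0}$ on $[0,y_0]$, and the reverse inequality holds beyond $y_0$. Integrating both inequalities gives
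$$\int_0^{y_0}2yS(y)\,dy\ge\big(1-(K+1)\mathrm e^{-K}\big)\int_0^\infty2yS(y)\,dy.\tag{10}$$

Apply (F1) in $\mathbb R^{2k+1}$ to the rows of $[A\ \xi]$, with $\mathcal A$ consisting of the first cone. By (5), $V=O(k\log(n/k))=o(p)$. By Lemma 5, $nS(y)\ge c\,\mathrm e^{-K}p$ for $0\le y\le y_0$. Hence, with probability at least $1-\mathrm e^{-2k}$,
$$\#\{i:x_i\in\mathcal C_1,\ Z_i>y\}\ge(1-o(1))\,nS(y)$$
for all $z\in\mathcal Z$ and all such $y$.

In particular, the sum in (9) is positive. Integrating against $2y\,dy$, and using (10) and Lemma 5, shows that it is at least
$$(1-o(1))\big(1-(K+1)\mathrm e^{-K}\big)\,n\alpha\|v\|^2\ge(1+\gamma/2)\,p\|v\|^2$$
when $K$ is large enough. Since $\|h\|^2<(1+\gamma/2)p$ with probability $1-o(1/k)$, (9) follows. $\blacksquare$

## IV. Proof of Theorem 3

Put $r=t^{-1/2}$, so that $(1+\varepsilon^2)^{-1/2}<r<1$. The proof has two steps. We first show that an anchor pointing near $u_j$ produces an estimate near $ru_j$. We then show that such estimates produce anchors pointing near $u_j$ again.

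Since $t(2-t)<1$, we may decrease $\nu$ and assume
$$\max(0,2-t)<\nu<1/t=r^2.\tag{11}$$
It suffices to bound the number of excluded indices by $O(k^\nu)$ for every such $\nu$.

We use repeatedly that $\bar\Phi(b\tau)=k^{-b^2+o(1)}$ for fixed $b>0$. Also, for a family $\mathcal A$ of $2^{O(k)}$ sets, (F1) gives with high probability
$$\tfrac12n\mu(E)-Cp\log k\le N(E)\le2n\mu(E)+Cp\log k\tag{12}$$
for all the sets $E$ described there. We always include $\mathbb R^p$ in $\mathcal A$. In this section $C$ does not depend on $\delta$.

### A. The linear program

**Lemma 6.** *For every sufficiently small fixed $\delta>0$, the following hold with high probability.*

*(a) If $b\in\mathcal P$, $\|w\|^2\le t$, and $\max_{l\le k}w(l)\le1$, then $\langle b,w\rangle\le1+\delta$. In particular, $\|b\|\le1+\delta$.*

*(b) For every $j$, some $b\in\mathcal P$ has $\langle b,u_j\rangle\ge r-\delta$.*

*(c) For every $j$ and every unit $\theta$ with $\|\theta-u_j\|\le\delta$, each maximizer $b$ of $\langle\theta,\cdot\rangle$ on $\mathcal P$ satisfies $\|b-ru_j\|\le C\sqrt\delta$.*

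*Proof.* (a) Put $\zeta=\delta/4$. Suppose that $b\in\mathcal P$ and $\langle b,w\rangle>1+2\zeta$, where $\|w\|^2\le t-\zeta$ and $\max_{l\le k}w(l)\le1$. Feasibility of $b$ implies that no sample lies in
$$E=\Big\{x:\max_{l\le k}x(l)\le(1+2\zeta)\tau<\langle b,x\rangle\Big\}.$$

Consider $x=\tau w+g$ with $g\sim\mu$. At most $t/\zeta^2$ coordinates of $w$ exceed $\zeta$. So the first inequality defining $E$ fails with probability at most
$$(t/\zeta^2)\bar\Phi(2\zeta\tau)+k\bar\Phi((1+\zeta)\tau)=o(1).$$
The second holds with probability at least $1/2$, and $\mathbb P\{\langle w,g\rangle>\|w\|\}<1/6$. A change of measure gives
$$\mu(E)=\mathbb E\Big[\mathbf 1_E(\tau w+g)\,\mathrm e^{-\tau\langle w,g\rangle-\tau^2\|w\|^2/2}\Big]\ge\tfrac14\,\mathrm e^{-\tau\|w\|-\tau^2\|w\|^2/2}\ge k^{-t+\zeta-o(1)}.$$
By (12), $N(E)>0$, a contradiction. For $w$ as in (a), apply this to $(1-\zeta)w$ to obtain $\langle b,w\rangle\le(1+2\zeta)/(1-\zeta)\le1+\delta$. Every unit vector is an admissible $w$, which gives the norm bound.

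(b) Use Lemma 1(a) with $\mathcal K=(-\infty,0]^n$, $\rho=1/\tau$, and $Y_i=(r-\delta)\langle u_j,x_i\rangle-y_i$. Split according to whether $y_i\ge\tau-1$, using Lemma 2 and Cauchy–Schwarz when $y_i<\tau-1$. For $q=2,4$ this gives
$$\mathbb E(Y_i+\rho\xi_i)_+^q\le k^{-(r-\delta)^{-2}+o(1)}.$$
Since $(r-\delta)^{-2}>t$, the variable $\operatorname{dist}^2(Y+\rho\xi,\mathcal K)$ has mean and variance at most $pk^{-c}$. By Chebyshev's inequality, it exceeds $\rho^2p/2$ with probability $o(1/k)$. Thus, with probability $1-o(1/k)$, some $v$ supported on the last $d$ coordinates satisfies $(r-\delta)u_j+v\in\mathcal P$. Take a union bound over $j$.

(c) Write $b=\lambda_1u_j+\lambda_2u'$, where $u'\perp u_j$ is a unit vector and $\lambda_2\ge0$. Optimality, (b), and the norm bound give $\lambda_1\ge r-5\delta$. The vector
$$w=\frac{u_j+\sqrt\delta\,u'}{r\sqrt{1+\delta}}$$
has $\|w\|^2=t$. Its first $k$ coordinates are at most $((1+\varepsilon^2)^{-1/2}+\sqrt\delta)/r$, which is at most 1 for small $\delta$. By (a),
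$$\lambda_1+\sqrt\delta\,\lambda_2\le r(1+\delta)^{3/2}.$$
Hence $|\lambda_1-r|\le C\delta$ and $\lambda_2\le C\sqrt\delta$. $\blacksquare$

### B. The anchor update

We allow a set $B$ of uncontrolled components. Some of them may have reached true parameters, which are longer than $ru_j$ and attract more samples. The upper bound on $\nu$ in (11) prevents them from disturbing many other components.

**Lemma 7.** *Fix $K\ge0$ and a sufficiently small $\delta>0$. With high probability, the following holds for all $b_1,\dots,b_k$ of norm at most $1+\delta$ and all $B\subset[k]$ with $|B|\le Kk^\nu$. If $\|b_l-ru_l\|\le r^2\delta$ for all $l\notin B$, then all but $O(k^\nu)$ of the anchors computed from $(b_l)$ are nonzero and satisfy*
$$\big\|\theta_j/\|\theta_j\|-u_j\big\|\le C\sqrt\delta.$$
*The constant in $O(k^\nu)$ may depend on $K$ and $\delta$.*

*Proof.* Define the disjoint sets
$$S_j=\{x:\langle u_j,x\rangle>(1+2\delta)\tau,\ \ \langle u_l,x\rangle\le\tau\ \ \forall l\ne j\}.$$
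Each has measure $q=k^{-(1+2\delta)^2+o(1)}$. We apply (12) with a family containing all unions $S_J=\bigcup_{j\in J}S_j$ and all sets
$$E_B=\Big\{x:\max_{l\notin B}\langle u_l,x\rangle<(1-\delta)\tau\Big\}.$$
For small $\delta$, condition (11) and $t>1$ give
$$nq/4\ge p,\qquad pk^{1+o(1)}/(nq)=o(k^\nu).\tag{13}$$

*Step 1: Few samples are exceptional.* Call a sample $x$ *exceptional* if $x\in E_B$, or if $|\langle b_l/r-u_l,x\rangle|>\delta\tau$ for some $l\notin B$. The second condition describes at most $2k$ halfspaces, each of measure at most $\bar\Phi(\tau/r)=k^{-t+o(1)}$. Also,
$$\mu(E_B)\le\exp\big(-\tfrac k2\bar\Phi((1-\delta)\tau)\big),$$
which decays faster than every power of $k$. By (12), at most $pk^{1+o(1)}$ samples are exceptional.

Let $x$ be a nonexceptional sample and $j\notin B$. Comparing the scores $\langle b_l,x\rangle$ gives two implications:

- If $x$ is assigned to $j$, then $\langle u_j,x\rangle\ge(1-3\delta)\tau$.
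- If $x\in S_j$, then $x$ is assigned to $j$ unless it lies in $H_l=\{x:\langle b_l,x\rangle>r\tau\}$ for some $l\in B$.

*Step 2: Most index sets $I_j$ are large.* Let $B_1$ be the set of $j$ with $|\langle b_l,u_j\rangle|>\delta$ for some $l\in B$. Bessel's inequality gives $|B_1|\le4|B|/\delta^2$.

For $j\notin B_1$ and $l\in B$, let $b_l'$ be the part of $b_l$ orthogonal to $u_j$. On $S_j\cap H_l$, either $\langle u_j,x\rangle>2\tau$ or $\langle b'_l,x\rangle>(r-2\delta)\tau$. By independence,
$$\mu(S_j\cap H_l)\le\bar\Phi(2\tau)+\bar\Phi((1+2\delta)\tau)\,\bar\Phi\Big(\frac{r-2\delta}{1+\delta}\tau\Big)\le q\,k^{-r^2+C\delta}.$$

Let $J$ be the set of $j\notin B\cup B_1$ with $|I_j|<nq/4$. Every sample in $S_J$ is assigned to an index in $J$, is exceptional, or lies in some $H_l$. Applying (12) to $S_J$ and to each $S_J\cap H_l$ gives
$$\tfrac12nq|J|-Cp\log k\le\tfrac14nq|J|+pk^{1+o(1)}+|B|\big(2nq|J|k^{-r^2+C\delta}+Cp\log k\big).$$
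By (11), $|B|k^{-r^2+C\delta}=o(1)$ for small $\delta$. Then (13) yields $|J|=o(k^\nu)$.

Let $B_2$ be the set of $j$ for which $I_j$ contains more than $\delta nq/4$ exceptional samples. Since the $I_j$ are disjoint, (13) also gives $|B_2|=o(k^\nu)$.

*Step 3: The remaining anchors point near $u_j$.* With probability at least $1-\mathrm e^{-p}$, every $I\subset[n]$ of size $m\ge1$ satisfies
$$\Big\|\sum_{i\in I}x_i\Big\|\le m\sqrt{2\log(\mathrm e^2n/m)}+3\sqrt{mp}.\tag{14}$$
To see this, apply $\mathbb P\{\|g\|>\sqrt p+\ell\}\le\mathrm e^{-\ell^2/2}$ with $\ell^2=2m\log(\mathrm e^2n/m)+2p$. Then sum over the at most $(\mathrm en/m)^m$ sets of each size. The right side of (14) increases with $m$.

Take $j\notin B\cup B_1\cup B_2\cup J$, and put $m=|I_j|\ge nq/4$. By (13) and (14), $\|\theta_j\|\le(1+3\delta)m\tau$. There are at most $\delta m$ exceptional samples in $I_j$, and by (14) their sum has norm at most $2\delta m\tau$. Step 1 now gives
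$$\langle u_j,\theta_j\rangle\ge(1-\delta)(1-3\delta)m\tau-2\delta m\tau\ge(1-6\delta)m\tau.$$
Thus the cosine of the angle between $\theta_j$ and $u_j$ is at least $1-9\delta$. $\blacksquare$

### C. Induction

We claim that, for each $m$ and each fixed $\delta>0$, the following holds with high probability: all blocks of $\beta^{(m)}$ have norm at most $1+\delta$, and all but $O(k^\nu)$ satisfy $\|\beta_j^{(m)}-ru_j\|\le\delta$.

For $m=0$ we may take $\beta^{(0)}_j=ru_j$, since a common positive rescaling does not change (2). If the claim holds for $m$ with tolerance $r^2\delta$, then Lemma 7 and Lemma 6(a),(c) give it for $m+1$ with tolerance $C\delta^{1/4}$. Both lemmas are uniform, so they apply to iterates computed from the same data. As $\delta$ is arbitrarily small, the claim holds for $m+1$. Applying this $T$ times proves Theorem 3. $\blacksquare$

## V. Discussion

Every exponent $t>1$ occurs as the sample complexity exponent of AR for the same orthonormal parameters. The range $1<t<2$ corresponds to initial angles below $45^\circ$, and $t=4$ corresponds to $60^\circ$. This gives a possible explanation for the fractional exponent observed in [1]. Those experiments used $p=20$ and a data-dependent initialization, so our asymptotic results do not predict them quantitatively.

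Two questions remain open. We do not know whether the factor of two in Theorem 2 can be removed. Also, Theorem 3 concerns a fixed number of iterations, and does not exclude a slow drift toward the truth over a number of iterations that grows with $k$.

## Appendix

### A. Proof of Lemma 1

We use Gordon's inequality [15] and its convex converse [16, Theorem 3] in the following form. For compact sets $\mathcal Z,\Lambda$ and continuous $\psi$, let
$$F=\min_{(a,v)\in\mathcal Z}\max_{\lambda\in\Lambda}\ \{\lambda^{\mathsf T}Gv+\psi(a,v,\lambda)\}.$$
Define $F'$ by replacing $\lambda^{\mathsf T}Gv$ with $\|v\|\langle\xi,\lambda\rangle+\|\lambda\|\langle h,v\rangle$. Then $\mathbb P(F<\ell)\le2\mathbb P(F'\le\ell)$ for every real $\ell$. If both sets are convex and $\psi$ is convex–concave, then also $\mathbb P(F>\ell)\le2\mathbb P(F'\ge\ell)$. The variable $a$ enters only the deterministic term, which is arbitrary in Gordon's inequality.

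Let $\mathcal K^\circ$ be the polar cone. Recall that $\operatorname{dist}(w,\mathcal K)=\max\{\langle\lambda,w\rangle:\lambda\in\mathcal K^\circ,\|\lambda\|\le1\}$.

(a) Minimize over $\|v\|\le\rho$, with $\Lambda=\{\lambda\in\mathcal K^\circ:\|\lambda\|\le1\}$ and $\psi=\langle\lambda,Y\rangle$. The event in question is $\{F>0\}$. Choosing $v=-\rho h/\|h\|$ gives
$$F'\le\big(\operatorname{dist}(Y+\rho\xi,\mathcal K)-\rho\|h\|\big)_+.$$
Let $\ell\downarrow0$ in the second comparison.

(b) The case $\mathcal K=\mathbb R^n$ is trivial. Otherwise take $\Lambda=\{\lambda\in\mathcal K^\circ:\|\lambda\|=1\}$ and $\psi=\langle\lambda,Aa\rangle$. The event on the left is $\{F\le0\}$, and $F'\le0$ implies the event on the right. Let $\ell\downarrow0$ in the first comparison. $\blacksquare$

### B. Proof of Lemma 2

Comparing shifted normal densities gives $k\bar\Phi(\tau+1)\le\mathrm e^{-\tau}$ and $k\bar\Phi(\tau-1)\ge\mathrm e^{\tau-1}$. Thus $\mathbb P(M>\tau+1)\le\mathrm e^{-\tau}$ and $\mathbb P(M<\tau-1)\le\exp(-\mathrm e^{\tau-1})$. This proves the first two assertions.

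The variable $U=k\bar\Phi(M)$ has density $(1-u/k)^{k-1}$ on $[0,k]$. This density converges to $\mathrm e^{-u}$ and is at most $\mathrm e^{-u/2}$. Hence $\mathbb E[U^{b^2}\mathbf 1_{\mathcal E}]\sim\Gamma(1+b^2)$ for bounded $b$.

As $\ell\to\infty$, $\Psi_q(\ell)\sim q!\,\ell^{-q}\bar\Phi(\ell)$. Therefore, uniformly on $\mathcal E$,
$$\Psi_q(bM)/\Psi_q(b\tau)\sim\mathrm e^{-b^2(M^2-\tau^2)/2}\sim U^{b^2}.$$
This evaluates the expectation over $\mathcal E$.

The event $M>\tau+1$ contributes $o(\Psi_q(b\tau))$ by monotonicity. The event $M<\tau-1$ does too, by Cauchy–Schwarz. Indeed, $\Psi_q(b\tau)\ge k^{-O(1)}$, and $\mathbb E\Psi_q(bM)^2=O(1)$ because $M$ dominates a single normal variable. $\blacksquare$

### C. Proof of Lemma 3

Let $\tilde{\mathcal C}_j$ be the cone on which $\langle u_j,x\rangle$ is the largest of the $\langle u_l,x\rangle$. It has measure $1/k$. The sum $\sum_l\langle u_l,x\rangle$ is independent of the differences of its terms, and hence of this cone. By symmetry,
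$$m_j:=\mathbb E[x\mid x\in\tilde{\mathcal C}_j]=(\mathbb EM)\Big(u_j-\frac1{k-1}\sum_{l\ne j}u_l\Big),\qquad\mathbb EM\sim\tau.$$

By (7) and Chernoff's bound, with high probability $|I_j|\ge n/(2k)$ for all $j$. A standard Gaussian vector conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian vector [17]. Given $I_j$, the variable $\|\theta_j/|I_j|-m_j\|$ is therefore an $|I_j|^{-1/2}$-Lipschitz function of Gaussian vectors, with mean at most $\sqrt{p/|I_j|}$. It exceeds $2\sqrt{p/|I_j|}$ with probability at most $\mathrm e^{-p/2}$.

Using (7) again, with high probability every $j$ satisfies
$$\Big\|\frac{\theta_j}{|I_j|\,\mathbb EM}-u_j\Big\|\le\frac1{\sqrt{k-1}}+\frac{C\mathrm e^{-s^2/4}}{\tau}=o(\kappa).$$
Multiplying by $\sqrt{1+\varepsilon^2}$ proves the lemma. $\blacksquare$

### D. Proof of Lemma 4

Given $x_i\in\mathcal C_j$, the coordinate $x_i(j)$ is distributed as $M$. The variable $x_i(k+j)+\rho\xi_i$ is independent of it and normal with variance $1+\rho^2$. Put $b=\varepsilon'/\sqrt{1+\rho^2}$. Then $b^2\tau^2=s^2-2+o(1)$, so $\bar\Phi(b\tau)\sim\mathrm e\,\bar\Phi(s)$. By Lemma 2,
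$$\mathbb ED=\frac nk(1+\rho^2)\,\mathbb E\Psi_2(bM)\sim\rho^2n\alpha\sim\rho^2p\,\frac n{n_\star},$$
$$\operatorname{Var}D\le\frac nk(1+\rho^2)^2\,\mathbb E\Psi_4(bM)=O(\rho^4p).$$
Chebyshev's inequality completes the proof. $\blacksquare$

### E. Proof of Lemma 5

Condition on $x\in\mathcal C_1$, an event of probability $1/k$, and write $M=x(1)$. Given $M$, the coordinates $x(2),\dots,x(k)$ are independent normal variables conditioned to be at most $M$. Put
$$\omega_1^2=\sum_{l=2}^kz(l)^2,\qquad\omega_2^2=\sum_{l>k}z(l)^2,\qquad W=\sum_{l=2}^kz(l)x(l).$$
Then $Z=\langle z,x\rangle=z(1)M+W+\omega_2g$, where $g$ is an independent standard normal variable. If $\omega_1=\omega_2=0$, then $z=e_1$ and both claims are immediate. We exclude this case and work on $\mathcal E$.

The truncated coordinates have mean of magnitude $k^{-1+o(1)}$ and variance $1-o(1)$. Therefore
$$|\mathbb E[W\mid M]|\le k^{-1/2+o(1)}\omega_1,\qquad\operatorname{Var}(W\mid M)\ge\omega_1^2/4.$$
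Since $z\in\mathcal Z$, we have $z(1)+\varepsilon z(k+1)\ge-\kappa(|z(1)|+\omega_1+\omega_2)$. Also $z(k+1)^2\le\omega_2^2-\|v\|^2$. It follows that
$$z(1)\ge-\varepsilon\sqrt{\omega_2^2-\|v\|^2}-C\kappa(\omega_1+\omega_2).$$
As $\kappa\tau=s^{-5}$, we obtain
$$\mathbb E[Z\mid M]\ge-\varepsilon M\sqrt{\omega_2^2-\|v\|^2}-s^{-4}(\omega_1+\omega_2).\tag{15}$$

**Case 1: $\omega_1>s^2\omega_2$.** The right side of (15) is $-o(\omega_1)$. By (F2), $Z$ exceeds its conditional mean by a tenth of its conditional standard deviation with probability at least $1/\mathrm e-1/10$. Thus $\mathbb P(Z>\omega_1/30\mid M)\ge1/4$. Both claims follow, since $\omega_1\ge\|v\|$ and $k\alpha\to0$.

**Case 2: $\omega_1\le s^2\omega_2$.** Put
$$\lambda=\|v\|^2/\omega_2^2,\qquad\ell=\varepsilon M+2s^{-2},\qquad\ell'=\varepsilon M\sqrt{1-\lambda}+2s^{-2}.$$
By (15), $\mathbb E[Z\mid M]\ge-\omega_2\ell'$. Applying (F2) to $W$ gives
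$$\mathbb P(Z>0\mid M)\ge\mathrm e^{-1}\bar\Phi(\ell)\ge c\,\bar\Phi(\varepsilon M).\tag{16}$$

Jensen's inequality in $W$ gives $\mathbb E[Z_+^2\mid M]\ge\omega_2^2\Psi_2(\ell')$. The function
$$\mathrm e^{\ell^2/2}\Psi_2(\ell)=\int_0^\infty y^2\mathrm e^{-\ell y}\varphi(y)\,dy$$
decreases in $\ell$, and $\ell^2-\ell'^2\ge\varepsilon^2M^2\lambda$. Using $\mathrm e^u\ge\mathrm eu$ and $\Psi_2(\ell)\sim2\bar\Phi(\varepsilon M)/(\varepsilon M)^2$, we find
$$\mathbb E[Z_+^2\mid M]\ge\omega_2^2\,\Psi_2(\ell)\,\mathrm e^{\varepsilon^2M^2\lambda/2}\ge(1-o(1))\,\mathrm e\,\|v\|^2\,\bar\Phi(\varepsilon M).\tag{17}$$
Integrate (16) and (17) over $\mathcal E$, apply Lemma 2 with $q=0$ and $b=\varepsilon$, and multiply by $1/k$. This proves both claims. $\blacksquare$
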